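# Order Barriers for Trained Sequential Simulators of Discretely Observed Diffusions

Claude

*Autonomous unpublished manuscript*

A sequential simulator can be fitted to diffusion data by running $m$ Gaussian Euler steps between observations and training its drift and volatility in Wasserstein distance. We determine, in two settings, how much of the discretization error such training can remove when the trained coefficients are bounded by $L$ and $L$-Lipschitz, with $L$ independent of $m$. In the first, the observed coordinates obey a curved constraint and the observation interval is short in terms of $L$. The error is then at least of order $m^{-1/2}$, the order of the untrained Euler scheme, whatever the latent dimension, noise dimension and time labels. In the second, the data come from a uniformly elliptic scalar diffusion with bounded smooth coefficients and a regular heavy-tailed initial density, and the simulator has no latent coordinates or labels. For sufficiently large $L$, the best error is $m^{-1+o(1)}$ if the volatility is nonconstant, $m^{-2+o(1)}$ if only the drift is nonconstant, and zero otherwise. An example with one latent coordinate, time labels and large $L$ shows that the restrictions on the interval and on the simulator cannot simply be dropped.

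CCS Concepts: • **Computing methodologies** → *Modeling and simulation*

Additional Key Words and Phrases: Sequential simulator, Wasserstein training, Euler scheme, lower bound

## 1 INTRODUCTION

Asset prices and many other quantities are modeled by diffusions but recorded only at discrete times. Zhu, Liu and Zheng [20] propose to reproduce such data with a recursion whose drift and volatility are neural networks. The recursion may have latent coordinates, time labels and unobserved steps, and it is trained to match the joint law of the observations in Wasserstein distance. A related method appears in [15]. Theorem 3.3 of [20] gives a polynomial convergence rate in the number $n$ of training sequences, provided that the data are generated by a recursion of the same form.

The leading example in [20] is a diffusion, for which the recursion is only an approximation. An extension of the theorem to this example must account for the number $m$ of simulator steps per observation interval. The classical error of the Euler scheme does not settle the matter, because training is free to choose incorrect coefficients that compensate for the discretization. For an ordinary differential equation the compensation is complete, since one Euler step with a suitable Lipschitz drift equals the exact flow. We ask how much compensation is possible in the presence of noise.

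We give two answers, both for Gaussian noise and for trained coefficients whose size and Lipschitz constant are at most a fixed $L$. Theorem 3.1 concerns data that obey a curved constraint, as an asset and a nonlinear claim on it do. If observations are frequent enough in terms of $L$, no simulator improves on the order $m^{-1/2}$, however many latent coordinates it uses. Theorem 3.2 concerns smooth elliptic scalar diffusions with a heavy-tailed initial law, and simulators without latent coordinates or labels. It identifies the best order for every such diffusion: one, two, or exact simulation. The lower bounds apply to every training algorithm and every sample size.

The closest earlier work is the theory of modified equations. For additive noise, [18] constructs a modified diffusion that the Euler scheme follows to weak order two. It also finds that for multiplicative noise, or at higher order, the conditions on the modified coefficients cannot all be met; see also [7, 21]. In [1], coefficients are modified to raise the order of an integrator, and [8] observes that a single learned Gaussian step cannot in general match a diffusion. These obstructions concern one step, and those of [18] concern smooth coefficients expanded in the step size. A trained simulator is judged only after $m$ steps, so its errors could cancel, and its coefficients may oscillate on the scale of a step. Theorem 3.2 shows that neither possibility raises the order.

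For the untrained scheme, weak order one under nondegeneracy is classical [3], as are pathwise fluctuations of order $m^{-1/2}$ [14]. The lower bound of [5] concerns pathwise approximation under noncommuting noise. Theorem 3.1 concerns laws, and applies even to scalar noise. A local Euler barrier for deterministic generative flows is given in [17]. We know of no earlier bound of the kind in Theorems 3.1 and 3.2, uniform over trained Lipschitz coefficients and using only the law at observation times.

The proof of Theorem 3.1 is an information inequality in the spirit of [4]. The proof of Theorem 3.2 rests on a stable way of taking the $m$th root of a transition kernel. It draws on spectral identification of diffusions from low-frequency data [11, 12], exponential conjugation [6], collectively compact approximation [2], and a discrete Bismut–Elworthy–Li formula [9].

Section 2 describes the model. Section 3 states and analyzes the theorems, with three technical proofs deferred to the appendices. Section 4 gives examples.

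## 2 MODEL SETUP

The data come from a diffusion in $\mathbb R^{d_0}$,
$$dZ_t=b(Z_t)\,dt+\sigma(Z_t)\,dB_t, \tag{1}$$
with $Z_0$ independent of the increments of the Brownian motion $B$. Let $S_t$ denote the first $d_1$ coordinates of $Z_t$. For $p\ge1$ and $\Delta>0$, let $\pi$ be the law of $(S_0,S_\Delta,\dots,S_{p\Delta})$.

Put $h=\Delta/m$. A simulator is a recursion in $\mathbb R^d$, $d\ge d_1$,
$$X_{k+1}=X_k+h\,\mu_k(X_k)+\sqrt h\,\Sigma_k(X_k)\,\eta_{k+1}, \tag{2}$$
where the $\eta_k$ are independent $\mathcal N(0,I_{d'})$ vectors, independent of $X_0$. This is the form used in the experiments of [20], together with the time labels allowed in its general model. Let $\hat S_k$ denote the first $d_1$ coordinates of $X_k$, and let $\hat\pi$ be the law of $(\hat S_0,\hat S_m,\dots,\hat S_{pm})$. Vectors carry the Euclidean norm and matrices the Frobenius norm, with inner product $A:A'$.

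*Definition 2.1.* The class $\mathcal G_m(L)$ consists of all simulators (2) whose coefficients $\mu_k,\Sigma_k$ are bounded by $L$ and $L$-Lipschitz. The dimensions $d,d'$ and the law of $X_0$ are arbitrary. The subclass $\mathcal G_m^0(L)$ consists of those with $d=d_1$ and coefficients independent of $k$.

This is the regularity that Assumption 1 of [20] asks of the true coefficients. Here it is asked of the fitted ones, with no restriction on network architecture.

We use the following standard facts for bounded Lipschitz coefficients on a bounded time interval (see [16] and Gronwall's inequality).

- The maximal displacements of (1) and (2) have Gaussian tails.
- Both processes are Lipschitz in $L^2$ as functions of the starting point.
- With a common starting point and Brownian motion, they differ in $L^2$ by at most $C(\sqrt h+\sup|\mu-b|+\sup|\Sigma-\sigma|)$.
- If the coefficients converge locally uniformly, under common bounds, the processes converge in $L^2$ as $h\to0$.

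We also use Itô's formula in the form
$$\mathbb Ef(U_h)-f(s)=\int_0^h\mathbb E\big[\nabla f(U_t)\cdot v+\tfrac12\nabla^2f(U_t):AA^\top\big]dt,\qquad U_t=s+tv+\sqrt t\,A\eta. \tag{3}$$

## 3 APPROXIMATION PROPERTIES

### 3.1 Formulation of Problem

Let $W$ be the 1-Wasserstein distance, and set
$$e_m(L)=\inf_{\mathcal G_m(L)}W(\pi,\hat\pi),\qquad e^0_m(L)=\inf_{\mathcal G^0_m(L)}W(\pi,\hat\pi).$$
These are the errors that remain when data are unlimited. Indeed, if $\hat\pi$ minimizes the distance to the empirical law $\tilde\pi$ over $\mathcal G_m(L)$, the triangle inequality gives
$$e_m(L)\le W(\pi,\hat\pi)\le e_m(L)+2W(\pi,\tilde\pi).$$
The left inequality holds for any estimator with values in the class. The same statements hold for $\mathcal G_m^0(L)$.

### 3.2 Specific Assumptions and Theorems

**Assumption 1.** *The coefficients $b,\sigma$ are bounded and Lipschitz. There is $g\in C^3(\mathbb R^{d_1})$, with bounded derivatives of orders one to three, such that $g(S_t)=g(S_0)$ almost surely for all $t$, and*
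$$\Gamma:=\mathbb E\big[\nabla^2g(S_0):\sigma_S\sigma_S^\top(Z_0)\big]\ne0,$$
*where $\sigma_S$ consists of the first $d_1$ rows of $\sigma$.*

**Theorem 3.1.** *Under Assumption 1, for every $L>0$ there are $c,\Delta_0>0$, depending only on $L$, $g$ and the diffusion, such that*
$$e_m(L)\ge c\,\Delta^3m^{-1/2}\qquad\text{for all }\Delta\le\Delta_0\text{ and }m\ge1.$$
*If $b,\sigma$ are themselves bounded by $L$ and $L$-Lipschitz, then $e_m(L)=O(m^{-1/2})$ for fixed $\Delta$ and $p$.*

**Assumption 2.** *The diffusion is scalar and observed. The functions $b,\sigma$ are smooth and bounded, all their derivatives are bounded, and $\inf\sigma>0$. The law of $Z_0$ has a positive $C^1$ density $q$ such that $1/q$ and $(1/q)'$ grow at most polynomially.*

Every Student $t$ density satisfies the last condition.

**Theorem 3.2.** *Under Assumption 2, fix any $\Delta>0$ and $p\ge1$. Let $\nu=1$ if $\sigma$ is nonconstant, and let $\nu=2$ if $\sigma$ is constant and $b$ is not. For every $L>0$ there is $K$ such that, for all large $m$,*
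$$e_m^0(L)\ge m^{-\nu}e^{-K\sqrt{\log m}}.$$
*For sufficiently large $L$ we also have $e_m^0(L)=O(m^{-\nu})$. If $b$ and $\sigma$ are both constant, then $e_m^0(L)=0$ for $L\ge\max(|b|,\sigma)$.*

Thus, at fixed $m$ and $L$, the consistency result of [20] does not extend to these data and simulator classes, except when the coefficients are constant. Retaining a rate $n^{-r}$ requires at least:

- of order $n^{2r}$ steps per observation in the setting of Theorem 3.1;
- $n^{r-o(1)}$ steps in the setting of Theorem 3.2 with $\nu=1$;
- $n^{r/2-o(1)}$ steps in that setting with $\nu=2$.

Only in the third case does training improve on the order guaranteed for the Euler scheme.

### 3.3 Analysis for Constrained Data

The upper bound in Theorem 3.1 is the strong error of the Euler scheme. For the lower bound, we inflate the noise by a factor $1+\epsilon$ with $\epsilon\asymp m^{-1/2}$. The Itô correction then moves $g(\hat S_m)$ by order $\epsilon$. Since $m$ steps of noise cannot reliably reveal such an inflation, $g(\hat S_m)-g(\hat S_0)$ must already fluctuate on that scale.

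Replace $g$ by $-g$ if necessary so that $\Gamma>0$, and let $\Delta\le1$. Fix a simulator in $\mathcal G_m(L)$ and put $\delta=W(\pi,\hat\pi)$. We may assume $\delta\le\Delta^3$. Constants below do not depend on $\Delta,m,d,d'$ or the simulator.

*3.3.1 Perturbing the Elementary Randomness.* Let $v_k$ and $A_k$ be the first $d_1$ rows of $\mu_k$ and $\Sigma_k$. Let $\Pi_k$ be the orthogonal projection onto the row space of $A_k(X_0)$. It is a function of $X_0$ and has rank at most $d_1$. Define $\epsilon>0$ by
$$(1+\epsilon)^2=1+(2md_1)^{-1/2}.$$
Let $X^\epsilon$ be the same simulator, started at $X_0$ and fed with $(I+\epsilon\Pi_k)\eta_{k+1}$ in place of $\eta_{k+1}$. Then
$$\mathbb E|X^\epsilon_{k+1}-X_{k+1}|^2\le(1+Ch)\,\mathbb E|X_k^\epsilon-X_k|^2+Ch\epsilon^2.$$
Together with boundedness of the coefficients, this gives
$$\|X_k^\epsilon-X_k\|_{L^2}\le C\epsilon\sqrt\Delta,\qquad\|X_k-X_0\|_{L^2}\le C\sqrt\Delta\qquad(k\le m). \tag{4}$$

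*3.3.2 Response of the Constraint.* Condition on $X_0$. For a state $x$ with observed part $s$, put
$$c_k^\epsilon(x)=h^{-1}\,\mathbb E_\eta\big[g\big(s+hv_k(x)+\sqrt hA_k(x)(I+\epsilon\Pi_k)\eta\big)-g(s)\big].$$
By (3), this function is $C$-Lipschitz in $x$. Since $(I+\epsilon\Pi_k)^2=I+(2\epsilon+\epsilon^2)\Pi_k$, formula (3) also gives
$$c_k^\epsilon(x)-c_k^0(x)=\big(\epsilon+\tfrac12\epsilon^2\big)\,\nabla^2g(s):A_k(x)\Pi_kA_k(x)^\top+O(\epsilon\sqrt h).$$
The matrix inner product on the right is $C$-Lipschitz in $x$, and $A_k(X_0)\Pi_k=A_k(X_0)$. Let $D=g(\hat S_m^\epsilon)-g(\hat S_m)$. Telescoping and (4) give
$$\mathbb ED=h\sum_{k<m}\mathbb E\big[c_k^\epsilon(X_k^\epsilon)-c_k^0(X_k)\big]=\big(\epsilon+\tfrac12\epsilon^2\big)V+O(\epsilon\Delta^{3/2}), \tag{5}$$
where $V=h\sum_{k<m}\mathbb E[\nabla^2g(\hat S_0):A_kA_k^\top(X_0)]$.

We next show that the data nearly determine $V$. Let $\Phi(s,s')=(s'-s)^\top\nabla^2g(s)(s'-s)$. By (4), the increment $\hat S_m-\hat S_0$ differs from $\sqrt h\sum_{k<m}A_k(X_0)\eta_{k+1}$ by $O(\Delta)$ in $L^2$. Likewise, $S_\Delta-S_0$ differs from $\sigma_S(Z_0)(B_\Delta-B_0)$ by $O(\Delta)$. Hence
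$$\mathbb E\Phi(\hat S_0,\hat S_m)=V+O(\Delta^{3/2}),\qquad\mathbb E\Phi(S_0,S_\Delta)=\Gamma\Delta+O(\Delta^{3/2}).$$
Couple the two pairs so that their distance $r$ has mean at most $\delta$. The two values of $\Phi$ differ by at most
$$C\min(r,1)\big(1+|S_\Delta-S_0|^2+|\hat S_m-\hat S_0|^2\big).$$
Both increments have bounded fourth moments. By Cauchy–Schwarz, the two expectations therefore differ by at most $C\sqrt\delta\le C\Delta^{3/2}$, and $V=\Gamma\Delta+O(\Delta^{3/2})$. For $\Delta\le\Delta_0$ with $\Delta_0$ small, (4) and (5) yield
$$\mathbb ED\ge\tfrac12\epsilon\Gamma\Delta,\qquad\mathbb ED^2\le C\epsilon^2\Delta. \tag{6}$$

*3.3.3 Balancing.* Put $\tau=\epsilon\Gamma\Delta/8$. By (6),
$$2\tau\le\mathbb E[D;\,D\ge2\tau]\le\|D\|_{L^2}\,\mathbb P(D\ge2\tau)^{1/2},$$
so $\mathbb P(D\ge2\tau)\ge c\Delta$. Let $\mathcal E=\{|g(\hat S_m)-g(\hat S_0)|\ge\tau\}$, and let $\mathcal E^\epsilon$ be the same event for $X^\epsilon$. Then $\mathbb P(\mathcal E)+\mathbb P(\mathcal E^\epsilon)\ge c\Delta$.

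The likelihood ratio of $\mathcal N(0,1+u)$ to $\mathcal N(0,1)$ has second moment $(1-u^2)^{-1/2}$ for $|u|<1$. Given $X_0$, the perturbation rescales at most $md_1$ independent Gaussian coordinates. Its likelihood ratio thus has second moment at most
$$\Big(1-\frac1{2md_1}\Big)^{-md_1/2}\le\sqrt2.$$
Cauchy–Schwarz gives $\mathbb P(\mathcal E^\epsilon)\le2^{1/4}\,\mathbb P(\mathcal E)^{1/2}$, and so $\mathbb P(\mathcal E)\ge c\Delta^2$.

The function $|g(s')-g(s)|$ of the first two observations is Lipschitz and vanishes under $\pi$. Therefore $\delta\ge c\tau\,\mathbb P(\mathcal E)\ge c\Delta^3m^{-1/2}$. This proves Theorem 3.1. ∎

### 3.4 Analysis for Scalar Data

The constant case of Theorem 3.2 is immediate, and the upper bound is proved in Appendix C. Here we prove the lower bound.

Rescale time so that $\Delta=1$ and $h=1/m$. Replacing the row vector $\Sigma$ by its norm, we may take $d'=1$ and $\Sigma\ge0$. Write $a=\sigma^2$, let $\mathcal A=\frac12a\partial^2+b\partial$, and let $P_t$ be the semigroup of (1). We use two classical facts.

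First, a nonexplosive scalar diffusion with Lipschitz coefficients and positive volatility is symmetric with respect to its speed density [13, Section 4.11]. Here that density is
$$\rho(x)=a(x)^{-1}\exp\int_0^x\frac{2b}{a},$$
and $(\log\rho)'$ is bounded.

Second, under Assumption 2, $P_t$ has a positive density satisfying [10, Chapters 2 and 9]
$$|\partial_x^i\partial_y^jk_t(x,y)|\le C_{ij}\,t^{-(1+i+j)/2}e^{-c_{ij}|x-y|^2/t},\qquad0<t\le1. \tag{7}$$

Suppose that the lower bound fails. Then, along a sequence $m\to\infty$, there are simulators in $\mathcal G_m^0(L)$ with
$$\delta_m:=W(\pi,\hat\pi)\le h^\nu e^{-K\sqrt{\log m}}, \tag{8}$$
where $K\ge0$ will be chosen below. All limits are taken along this sequence.

*3.4.1 From One Observation Interval to One Step.* The first lemma is proved in Appendix A.

**Lemma 3.3.** *The supremum of $|\mu-b|+|\Sigma-\sigma|$ over $|x|\le\log^2m+1$ tends to zero.*

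Let $\chi_m$ be a 1-Lipschitz cutoff that equals one on $|x|\le\log^2m$ and zero on $|x|\ge\log^2m+1$. From now on, $\mu$ and $\Sigma$ denote the modified coefficients $b+\chi_m(\mu-b)$ and $\sigma+\chi_m(\Sigma-\sigma)$. They are uniformly Lipschitz and converge to $b,\sigma$ uniformly on $\mathbb R$. Let
$$Q(x,\cdot)=\mathcal N\big(x+h\mu(x),\,h\Sigma(x)^2\big)$$
be their one-step kernel.

Call a nonzero real solution of $\mathcal A\phi=\lambda\phi$, with $\lambda\le0$, *tempered* if $\rho^{1/2}(|\phi|+|\phi'|)$ grows at most polynomially. The next lemma, proved in Appendix B, is the main step. It shows that the errors of the $m$ steps cannot cancel.

**Lemma 3.4.** *For each tempered $\phi$ there is $K_0$, depending only on $\phi$, $L$ and the diffusion, with the following property. For every compact interval $I$, all large $m$ and all $f\in C^3$ supported in $I$,*
$$\Big|\int\rho\phi\,(Q-P_h)f\,dx\Big|\le Ch\big(\delta_me^{K_0\sqrt{\log m}}+h^4\big)\|f\|_{C^3}.$$

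*3.4.2 Localization.* In the coordinate $\int_0^x1/\sigma$, multiplication by $(\rho\sigma)^{1/2}$ transforms $\mathcal A$ into $\frac12\partial^2-\mathcal V$ with $\mathcal V$ bounded and smooth. For such a Schrödinger operator, the values $\lambda$ that admit a nonzero polynomially bounded solution are dense in the spectrum [19, Section C.5]. The differential equation then bounds the derivative of the solution polynomially as well. Since the spectrum is unbounded below, we can fix tempered $\phi_0,\dots,\phi_7$ with distinct eigenvalues. We choose $K$ in (8) larger than their eight constants $K_0$.

Put $\psi_j=\rho\phi_j$. These functions are linearly independent on every interval, because the eigenvalues are distinct and no $\phi_j$ vanishes on an interval. Smooth functions whose Wronskian vanishes on an interval are linearly dependent on a subinterval. Hence the Wronskian of the $\psi_j$ is nonzero on a dense open set.

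Fix a compact interval $I$ on which this Wronskian does not vanish, and on which $a'\ne0$ if $\nu=1$, or $b''\ne0$ if $\nu=2$. The latter is possible because a bounded nonconstant $b$ is not affine. Fix also a smooth nonzero $\chi\ge0$ supported in the interior of $I$.

**Lemma 3.5.** *Let $H(x,y)$ be a polynomial in $y$ of degree at most four, whose coefficients are smooth in $x$ and bounded in every $C^k(I)$ uniformly in $m$. Then, uniformly over $F\in C^3$ supported in $I$,*
$$\int\chi(x)\int H(x,y)F(y)\,(Q-P_h)(x,dy)\,dx=o(h^{\nu+1})\,\|F\|_{C^3}.$$
*The same holds for $F\equiv1$.*

*Proof.* Put $G(x,y)=\chi(x)H(x,y)$. For $y\in I$, solve
$$\sum_jc_j(y)\,\psi_j^{(i)}(y)=\partial_x^iG(x,y)\big|_{x=y},\qquad0\le i\le7.$$
The $c_j$ are bounded in $C^3(I)$. Taylor's theorem for $|x-y|\le1$, and the at most exponential growth of the $\psi_j$ otherwise, give
$$\Big|G(x,y)-\sum_j\psi_j(x)c_j(y)\Big|\le C|x-y|^8e^{C|x-y|},\qquad x\in\mathbb R,\ y\in I.$$
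Since $1_I(y)\le Ce^{-|x|}e^{|x-y|}$, this remainder contributes $O(h^4)\|F\|_\infty$ under either kernel. The sum is handled by Lemma 3.4 with $f=c_jF$, together with (8).

For the last assertion, take a fixed cutoff $F$ that equals one near the support of $\chi$. Replacing it by $1$ costs $O(e^{-c/h})$. ∎

*3.4.3 Comparing Cumulants.* Let $\kappa_j(t,x)$ be the cumulants of $P_t(x,\cdot)$. The function $u=\log\mathbb E_xe^{\xi Z_t}$ solves $\partial_tu=\mathcal Au+\frac12a(u')^2$. Expanding in $\xi$ shows that $(\partial_t-\mathcal A)\kappa_j$ equals
$$0,\qquad a(\kappa_1')^2,\qquad3a\kappa_1'\kappa_2',\qquad a\big(4\kappa_1'\kappa_3'+3(\kappa_2')^2\big)$$
for $j=1,2,3,4$, respectively. Duhamel's formula gives the following expansions at $t=h$, uniformly in $x$ and with all $x$-derivatives:
$$\kappa_1=x+hb+O(h^2),\qquad\kappa_2=ha+O(h^2),\qquad\kappa_3=\tfrac32h^2aa'+O(h^3). \tag{9}$$
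If $a$ is constant, then $\kappa_2=ha+h^2ab'+O(h^3)$, and consequently
$$\kappa_3=h^3a^2b''+O(h^4),\qquad\kappa_4=O(h^4). \tag{10}$$

Put $\beta=\mu-(\kappa_1-x)/h$ and $\alpha=\Sigma^2-\kappa_2/h$. Both are uniformly Lipschitz and tend to zero uniformly. With $z=y-\kappa_1$, the following Hermite polynomials have these means.

| Polynomial | Mean under $P_h(x,\cdot)$ | Mean under $Q(x,\cdot)$ |
|---|---|---|
| $H_2=z^2-\kappa_2$ | $0$ | $h\alpha+h^2\beta^2$ |
| $H_3=z^3-3\kappa_2z$ | $\kappa_3$ | $3h^2\alpha\beta+h^3\beta^3$ |
| $H_4=z^4-6\kappa_2z^2+3\kappa_2^2$ | $\kappa_4$ | $3h^2\alpha^2+6h^3\alpha\beta^2+h^4\beta^4$ |

Lemma 3.5 with $H=H_3$ and $F\equiv1$ gives
$$3h^2\int\chi\alpha\beta=\int\chi\kappa_3+o(h^{\nu+1}). \tag{11}$$
If $\nu=1$, the left side is $o(h^2)$. By (9), the right side is asymptotic to $\frac32h^2\int\chi aa'$, which is nonzero. This is a contradiction.

Now let $\nu=2$. By (10) and (11),
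$$3\int\chi\alpha\beta=ha^2\int\chi b''+o(h). \tag{12}$$
Oscillations of $\alpha$ and $\beta$ with amplitude and wavelength $\sqrt h$ could satisfy (12), so they must be excluded. Lemma 3.5 with $H=H_4$ and $F\equiv1$ gives $\int\chi\alpha^2=o(h)$, and hence
$$\int\chi|\alpha|=o(\sqrt h). \tag{13}$$

Let $F$ be the mollification of $\beta$ at scale $\sqrt h$, multiplied by a fixed smooth cutoff that is supported in $I$ and equals one on the support of $\chi$. Then $\|F\|_{C^1}\le C$ and $\|F\|_{C^3}\le C/h$, and $|F-\beta|\le C\sqrt h$ on the support of $\chi$. Write
$$H_2(x,y)F(y)=H_2(x,y)F(x)+\Phi_x(y),\qquad\Phi_x(y)=H_2(x,y)\big(F(y)-F(x)\big).$$
Lemma 3.5 with $H=H_2$ gives
$$h\int\chi\alpha F+\int\chi(x)\,\big[(Q-P_h)\Phi_x\big](x)\,dx=o(h^2). \tag{14}$$

We have $|\Phi_x'(y)|\le C(|y-x|^2+h)$. Drive one simulator step $Y$ and the diffusion $Z_h$, both started at $x$, by the same Brownian motion. As $\sigma$ is constant,
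$$\|Y-Z_h\|_{L^2}\le C\big(h|\beta(x)|+\sqrt h\,|\alpha(x)|+h^{3/2}\big).$$
By Cauchy–Schwarz, $|(Q-P_h)\Phi_x(x)|$ is at most $Ch$ times this quantity. By (13), the second integral in (14) is therefore $o(h^2)$, and $\int\chi\alpha F=o(h)$. Using (13) once more,
$$\Big|\int\chi\alpha\beta\Big|\le\Big|\int\chi\alpha F\Big|+C\sqrt h\int\chi|\alpha|=o(h).$$
This contradicts (12) and proves the lower bound of Theorem 3.2. ∎

## 4 EXAMPLES

### 4.1 An Asset and a Claim on It

Let $Y$ be a scalar diffusion with bounded Lipschitz coefficients and volatility $\sigma_Y$. Let $f\in C^3$ have bounded derivatives of orders one to three. By Itô's formula, $S=(Y,f(Y))$ is a diffusion with bounded Lipschitz coefficients. It conserves $g(s)=s_2-f(s_1)$, and
$$\Gamma=-\mathbb E\big[f''(Y_0)\sigma_Y(Y_0)^2\big].$$
Theorem 3.1 applies whenever this average convexity is nonzero. For instance, $S=(B,\cos B)$ with $B_0=0$ has $\Gamma=1$.

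### 4.2 Exact Simulation with One Latent Coordinate

**Proposition 4.1.** *Let $S_t=vB_t+f(B_t)$, where $v\in\mathbb R^{d_1}$, $f:\mathbb R\to\mathbb R^{d_1}$ is bounded and Lipschitz, and $B$ is a scalar Brownian motion with any initial law. For every $\Delta$ there is $L$ such that $e_m(L)=0$ for all $m\ge3$.*

*Proof.* Use the state $(s,y)$, started at $(S_0,B_0)$. Divide each observation interval into three consecutive blocks of $m_1,m_2,m_3\ge m/5$ steps.

1. In the first block, use drift $(-f(y)/(m_1h),0)$ and no noise.
2. In the second, use no drift and volatility $\sqrt{m/m_2}\,(v,1)$.
3. In the third, use drift $(f(y)/(m_3h),0)$ and no noise.

The state moves from $(vy+f(y),y)$ to $(vy,y)$, then to $(vy',y')$ with $y'-y\sim\mathcal N(0,\Delta)$, and finally to $(vy'+f(y'),y')$. The coefficients and their Lipschitz constants are at most $C(1+1/\Delta)$. ∎

Applied to $(B,\cos B)$, the proposition shows that $\Delta_0$ in Theorem 3.1 must depend on $L$. Now take $S=B+\frac12\sin B$, with $B_0$ chosen so that $S_0$ has a Student $t$ law. This diffusion satisfies Assumption 2 with $\nu=1$. For large $L$ it has $e^0_m(L)=m^{-1+o(1)}$ but $e_m(L)=0$. So latent coordinates and labels can help even when the data are fully observed, Markov and time-homogeneous.

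## 5 CONCLUSION

With uniformly bounded Lipschitz coefficients, training a Gaussian sequential simulator meets order barriers at $1/2$, $1$ and $2$. The first holds for frequently observed constrained data, in every latent dimension. The other two classify smooth elliptic scalar diffusions with heavy-tailed initial laws, for simulators without latent coordinates or labels. The bounds in Theorem 3.2 differ by the factor $e^{K\sqrt{\log m}}$, which we have not removed. Light-tailed initial laws, multivariate elliptic diffusions and non-Gaussian elementary randomness are not covered by that theorem.

## APPENDICES

## A PROOF OF LEMMA 3.3

Suppose that $|\mu-b|+|\Sigma-\sigma|$ stays bounded away from zero, along a subsequence, at points $x_m$ with $|x_m|\le\log^2m+1$. Translate all coefficients so that $x_m$ moves to the origin. By Arzelà–Ascoli, along a further subsequence the translates of $(b,\sigma)$ and $(\mu,\Sigma)$ converge locally uniformly, to $(b_*,\sigma_*)$ and $(\bar b,\bar\sigma)$ respectively. The first pair satisfies the coefficient conditions of Assumption 2. The second is bounded and Lipschitz, with $\bar\sigma\ge0$. The pairs differ at the origin. Let $P_t^*$ and $\bar P_t$ be their semigroups.

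Take $\zeta\in C_c^1$ and a bounded Lipschitz $u$. With $X^x$ the simulator started at $x$, consider
$$F(x,y)=\frac{\zeta(x-x_m)}{q(x)}\big[u(y-x_m)-\mathbb Eu(X_m^x-x_m)\big].$$
As a function of the first two observations, $F$ has mean zero under $\hat\pi$. Its Lipschitz constant is at most a power of $\log m$, so by (8) its mean under $\pi$ tends to zero. In the limit, $\int\zeta\,(P_1^*-\bar P_1)u\,dx=0$. By continuity, $P_1^*(x,\cdot)=\bar P_1(x,\cdot)$ for every $x$. This common kernel has a positive density.

Suppose $\bar\sigma(x_0)=0$. The constant $x_0$ then solves the equation with drift $\bar b-\bar b(x_0)$ and volatility $\bar\sigma$. By the comparison theorem, $\bar P_1(x_0,\cdot)$ is supported on one side of $x_0$, which is impossible. Hence $\bar\sigma>0$.

The common kernel is therefore symmetric with respect to both speed densities. Since its density is positive, the two speed densities are proportional. Thus $P^*_t$ and $\bar P_t$ are self-adjoint semigroups on the same $L^2$ space, and they agree at $t=1$. By uniqueness of nonnegative square roots, they agree at every $t=2^{-j}$. Their generators then agree on $C_c^\infty$, so $(\bar b,\bar\sigma)=(b_*,\sigma_*)$, a contradiction. ∎

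## B PROOF OF LEMMA 3.4

Let $\lambda\le0$ be the eigenvalue of $\phi$, and put $\psi=\rho\phi$. For a constant $\gamma\in(0,\frac12]$ to be chosen in Section B.3, define
$$w=\rho^{-1/2}e^{-\gamma|x|},\qquad\|u\|_0=\|u/w\|_{L^\infty},\qquad\|u\|_1=\|u\|_0+\|u'\|_0.$$
Let $E_0$ and $E_1$ be the corresponding Banach spaces. We have $w(y)\le w(x)e^{C|x-y|}$, and $w(|\psi|+|\psi'|)$ is at most a polynomial times $e^{-\gamma|x|}$. Itô's formula gives $P_t\phi=e^{\lambda t}\phi$. By symmetry of $P_t$,
$$\int\psi\,P_tu=e^{\lambda t}\int\psi u,\qquad u\in E_0. \tag{15}$$

### B.1 Testing the Joint Law

We first show that
$$\Big|\int\psi\,(Q^m-P_1)u\Big|\le C\big(\delta_me^{K_0\sqrt{\log m}}+h^4\big)\|u\|_1. \tag{16}$$
Let $r=K_1\sqrt{\log m}$, and let $[y]_x$ be the point of $[x-r,x+r]$ nearest to $y$. Let $X^{\circ,x}$ be the original simulator, before the cutoff, started at $x$. Put
$$F(x,y)=\frac{\psi(x)}{q(x)}\Big(u([y]_x)-\mathbb E\,u\big([X_m^{\circ,x}]_x\big)\Big).$$
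The expression in parentheses and its first derivatives are bounded by $Ce^{Cr}w(x)\|u\|_1$. Also $w(|\psi/q|+|(\psi/q)'|)$ is bounded, by Assumption 2. So $F$ is bounded and $Ce^{Cr}\|u\|_1$-Lipschitz. Its mean under $\hat\pi$ is zero, whence $|\mathbb E_\pi F|\le Ce^{Cr}\delta_m\|u\|_1$.

By the Gaussian tails, removing the clipping changes $\mathbb E_\pi F$ by at most $Ce^{-cr^2}\|u\|_0$. This is $O(h^4)\|u\|_0$ for a large constant $K_1$.

It remains to replace the original simulator by the modified one. For $|x|\le\frac12\log^2m$, the two agree for $m$ steps outside an event of probability $Ce^{-c\log^4m}$. The other values of $x$ contribute at most $C\|u\|_0\int_{|x|>\frac12\log^2m}|\psi|w$. Both errors are $O(h^4)\|u\|_0$, which proves (16).

### B.2 Smoothing and Approximation

The Gaussian tails show that $Q^k$ and $P_t$ are uniformly bounded on $E_0$ for $k\le m$ and $t\le1$. We claim that
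$$\|Q^ku\|_1\le C(kh)^{-1/2}\|u\|_0\quad(1\le k\le m),\qquad\|P_tu\|_1\le Ct^{-1/2}\|u\|_0. \tag{17}$$
The second bound follows from (7).

For the first, note that $\Sigma$ is bounded below for large $m$. By approximation we may take $\mu,\Sigma$ smooth and $u\in C_c^\infty$. The derivative $J_j=\partial_xX_j$ satisfies $J_j=J_{j-1}(1+h\mu'+\sqrt h\,\Sigma'\eta_j)$, with coefficients evaluated at $X_{j-1}$. Hence $\mathbb EJ_j^2\le C$. For $1\le j\le k$, the chain rule gives
$$\partial_x\,u(X_k)=\frac{J_j}{\sqrt h\,\Sigma(X_{j-1})}\,\partial_{\eta_j}u(X_k).$$
Gaussian integration by parts yields $(Q^ku)'(x)=\mathbb E[u(X_k)M_j]$, where
$$M_j=\frac{J_{j-1}}{\sqrt h\,\Sigma}\Big[(1+h\mu')\eta_j+\sqrt h\,\Sigma'(\eta_j^2-1)\Big].$$
The $M_j$ are martingale differences with $\mathbb EM_j^2\le C/h$. Averaging over $j\le k$ and applying Cauchy–Schwarz proves (17).

Next, we have $|u(y)-u(y')|\le\|u\|_1\,w(x)\,e^{C|y-x|+C|y'-x|}|y-y'|$. The coefficients converge uniformly, so the $L^2$ comparison in Section 2 gives
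$$\|Q^ku-P_tu\|_0\le o(1)\|u\|_1, \tag{18}$$
uniformly over $0\le k\le m$ and $t\in[0,1]$ with $|t-kh|\le h$.

### B.3 An Invertible Operator

Define
$$T=\mathrm{Id}-e^{-\lambda}P_1+(1-\lambda)\int_0^1e^{-\lambda t}P_t\,dt.$$
On $L^2(\rho)$, this is a function of the self-adjoint generator. Its value at a spectral point $z\le0$ is
$$(1-z)\int_0^1e^{t(z-\lambda)}dt\ \ge\ (1-z)\int_0^1e^{tz}dt\ \ge\ e^z+(1-e^z)=1.$$
So $\|T^{-1}\|\le1$ on $L^2(\rho)$. We show that $T^{-1}$ is also bounded on $E_0$ and $E_1$, both of which are contained in $L^2(\rho)$.

For $x_0\in\mathbb R$, let $\omega(x)=\gamma|x|-\gamma|x-x_0|$. This function is bounded, and $|e^{\omega(x)-\omega(y)}-1|\le2\gamma e^{2|x-y|}$. For $t\le1$, the kernel $e^{2|x-y|}P_t(x,dy)$ is $\rho$-symmetric with bounded total mass. By Schur's test, it is bounded on $L^2(\rho)$. Hence $\|e^\omega Te^{-\omega}-T\|\le C\gamma$, and we fix $\gamma$ so that this is at most $\frac12$.

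It follows that $\|e^\omega T^{-1}e^{-\omega}\|\le2$. For $v\in E_0$ and $u=T^{-1}v$, this reads
$$\int(u/w)^2e^{-2\gamma|x-x_0|}\,dx\le C\|v\|_0^2\qquad\text{for every }x_0.$$
By (7) and Cauchy–Schwarz, $|P_tu(x_0)|\le Ct^{-1/4}w(x_0)\|v\|_0$. The identity
$$u=v+e^{-\lambda}P_1u-(1-\lambda)\int_0^1e^{-\lambda t}P_tu\,dt$$
now gives $\|u\|_0\le C\|v\|_0$. Together with (17), it also gives $\|u-v\|_1\le C\|v\|_0$. Thus $T^{-1}$ is bounded on both spaces.

### B.4 Taking the Root

Define the commuting operators
$$\Psi=h\sum_{k=0}^{m-1}e^{-\lambda kh}Q^k,\qquad R=m\big(\mathrm{Id}-e^{-\lambda h}Q\big),\qquad T_m=\Psi\,(R+1-\lambda).$$
Then $R\Psi=\mathrm{Id}-e^{-\lambda}Q^m$, and so $T_m=\mathrm{Id}-e^{-\lambda}Q^m+(1-\lambda)\Psi$.

Let $N=T-T_m$ and $h'=(1-\lambda)h$. By (18), the norm of $N:E_1\to E_0$ tends to zero. By (17), $N+h':E_0\to E_1$ is uniformly bounded, because adding $h'$ removes the term $k=0$ of $\Psi$. With $U=NT^{-1}$, the operator
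$$U^2=NT^{-1}(N+h')T^{-1}-h'NT^{-2}$$
therefore tends to zero in norm on $E_0$. Since $T_m=(\mathrm{Id}-U)T$, for large $m$ it has the uniformly bounded inverse $T^{-1}(\mathrm{Id}+U)(\mathrm{Id}-U^2)^{-1}$ on $E_0$.

This inverse is also uniformly bounded on $E_1$. Indeed, $T_mu=v$ means
$$(1+h')u=v+e^{-\lambda}Q^mu-(1-\lambda)(\Psi-h)u,$$
and (17) bounds the last two terms in $E_1$ by $C\|u\|_0$.

Finally, let $f\in C^3$ be supported in $I$, and put $v=(R+1-\lambda)f$. Formula (3) expresses $m(Q-\mathrm{Id})f$ through $f'$, $f''$, $\mu$ and $\Sigma$. Differentiating it once shows that $\|v\|_1\le C\|f\|_{C^3}$. The function $u=T_m^{-1}v$ then satisfies $\|u\|_1\le C\|f\|_{C^3}$ and $\Psi u=f$. Consequently $Rf=u-e^{-\lambda}Q^mu$. Integrating against $\psi$ and using (15),
$$m\,e^{-\lambda h}\int\psi\,(Q-P_h)f=e^{-\lambda}\int\psi\,(Q^m-P_1)u.$$
The lemma follows from (16). ∎

## C THE UPPER BOUND IN THEOREM 3.2

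Again take $\Delta=1$. Start the simulator from the law of $Z_0$, and choose $\mu=(\kappa_1-x)/h$ and $\Sigma=(\kappa_2/h)^{1/2}$. By (9), these are uniformly bounded and Lipschitz for large $m$, and they lie within $O(h)$ of $b,\sigma$. The one-step kernel is $Q(x,\cdot)=\mathcal N(\kappa_1,\kappa_2)$.

*One step.* Take $B_0=0$ and $Z_0=x$. In $L^4$ we have $Z_h=x+\sigma(x)B_h+O(h)$. When $\sigma$ is constant, we have more precisely
$$Z_h=x+hb(x)+\sigma B_h+\sigma b'(x)\int_0^hB_t\,dt+O(h^2).$$
Write $Z_h=\kappa_1+G+D$, where $G$ is the projection of $Z_h$ onto the first Wiener chaos. Then $G$ is centered Gaussian with variance $O(h)$, and $\mathbb ED=\mathbb E[GD]=0$. The expansions above give $\|D\|_{L^4}\le Ch^\nu$, because the projection of their remainder is Gaussian with $L^2$ norm $O(h^\nu)$.

Moreover, $Q(x,\cdot)$ is the law of $\kappa_1+G+G'$, where $G'$ is an independent centered Gaussian variable with variance $\mathbb ED^2$. In particular,
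$$\|(P_h-Q)u\|_\infty\le Ch^\nu\qquad\text{for 1-Lipschitz }u. \tag{19}$$

For smooth $f$, Taylor expansion in $D$ and $G'$ gives
$$(P_h-Q)f(x)=\mathbb E\big[f'(\kappa_1+G)D\big]+O\big(h^{2\nu}\|f''\|_\infty\big).$$
Expand $f'$ to second order about $\kappa_1$. The first two terms have mean zero against $D$, and $3\mathbb E[G^2D]=\kappa_3+O(h^{2\nu+1/2})$. Therefore
$$(P_h-Q)f=\tfrac16\kappa_3f'''+O\Big(h^{2\nu}\|f''\|_\infty+h^{\nu+3/2}\big(\|f'''\|_\infty+\|f^{(4)}\|_\infty\big)\Big). \tag{20}$$
By (9) and (10), $|\kappa_3|+|\kappa_3'|\le Ch^{\nu+1}$.

*One observation interval.* Let $u$ be 1-Lipschitz and put $f_j=P_{jh}u$. By (7), $\|f_j^{(i)}\|_\infty\le C(jh)^{(1-i)/2}$ for $1\le i\le4$ and $j\ge1$. We have
$$(P_1-Q^m)u=\sum_{j=0}^{m-1}Q^{m-1-j}(P_h-Q)f_j.$$
The term $j=0$ is $O(h^\nu)$ by (19). The remainders from (20) sum to $O(h^{2\nu-1}+h^\nu)=O(h^\nu)$.

The leading terms $\kappa_3f_j'''$ have Lipschitz constants at most $Ch^{\nu+1}(jh)^{-3/2}$. By the strong error $O(\sqrt h)$, replacing $Q^{m-1-j}$ by $P_{(m-1-j)h}$ in these terms costs $O(h^\nu)$ in total.

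After this replacement, each term with $jh\ge\frac12$ is $O(h^{\nu+1})$. For $jh<\frac12$, write $\kappa_3f_j'''=(\kappa_3f_j'')'-\kappa_3'f_j''$. By (7) and integration by parts, $\|P_t\zeta'\|_\infty\le C\|\zeta\|_\infty$ for $t\in[\frac14,1]$. So each such term is $O(h^{\nu+1}(jh)^{-1/2})$. Summing gives
$$\sup_xW\big(P_1(x,\cdot),Q^m(x,\cdot)\big)\le Ch^\nu.$$

*The whole sequence.* We also have $W(P_1(x,\cdot),P_1(x',\cdot))\le C|x-x'|$. Coupling the $p$ transitions successively gives $W(\pi,\hat\pi)\le C_ph^\nu$. ∎
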